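# Knowing the Channels Is Worth L − 1 Copies in Universal Discrete Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image with $L$ colours is to be restored from $K$ copies, each corrupted by its own unknown memoryless channel. We ask what knowledge of the channels is worth when nothing is assumed about them. We price it in bits of advice given to the blind denoiser, and in copies withheld from a clairvoyant competitor.

If the competitor loses its $c$ most useful copies, then matching it to within a small fixed tolerance takes exactly $\max\{L-1-c,0\}\log K+O(1)$ bits. In particular, advice of length independent of $K$ suffices if and only if $c\geq L-1$. The upper bound holds for every individual image with at least of order $K\log K$ pixels, which is optimal up to the logarithm.

We also treat the case where the only advice is a permutation of the colours. For black-and-white images the price is then exactly two copies, and the minimax excess distortion has order $n^{-1/8}$ for $n$ pixels. With three or more colours, no fixed number of copies is enough.

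## I. Introduction

An image $x^n$ with $n$ pixels and $L$ colours has been lost, and $K$ noisy copies of it survive. Copy $j$ was produced by a memoryless channel $W_j$, so the observed array $\mathbf y=(y_{ij})$ has law

$$\mathbb P(\mathbf y|x^n)=\prod_{i=1}^n\prod_{j=1}^K w_j(y_{ij}|x_i).$$

Nötzel and Winter [1] studied this situation for $K\ge3$ unknown invertible channels. Their algorithm learns the channels from the copies. For fixed channels and growing $n$, it approaches the distortion of a clairvoyant observer, up to a permutation of the colours.

This can be read as a statement about a genie, who has to reveal only a permutation instead of $K$ channel matrices. However, the image size at which that becomes true depends on the unknown channels. The dependence cannot be removed.

**Example 1.** Let the original consist of fair bits. Let one copy be perfect, and let the other $K-1$ consist of independent fair bits. Then $\mathbf y$ is uniformly distributed, whichever copy is the perfect one. The clairvoyant observer makes no errors, while a blind one needs about $\log K$ bits of advice to come close. For any given $n$, the same holds if the useless channels are made barely invertible.

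The clairvoyant advantage in this example is fragile: it vanishes when a single copy is withheld.

There are thus two currencies in which to price channel knowledge, bits and copies. The number of unknown parameters grows linearly in $K$, and they need not be identifiable. Our question is: what is the price for arbitrary channels, and what is the exchange rate?

We show that the price is $L-1$ copies, and that each copy is worth $\log K$ bits.

## II. Related work

For a known channel, universal denoising is achieved by the DUDE [2]. Channel uncertainty is treated by a minimax criterion in [3]. Frey, Manton and Zhu [4] attain the Bayes envelope for countable families in which the output law determines the joint law. We are concerned with what happens when it does not.

Our model is the Dawid–Skene model [5], and its output law is a mixture of $L$ product distributions. Identification of such mixtures rests on rank conditions [6] or on separation conditions [7]. We assume neither.

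The closest published bound we know of is due to Feldman, O'Donnell and Servedio [8]. For i.i.d. colours and binary outputs, their learning algorithm lists $(K/\varepsilon)^{O(L^3)}$ parameter sets, one of which is accurate. In our terms this gives $O(L^3\log K)$ bits at fixed accuracy. Chen and Moitra [9] reduced the exponent to $O(L^2)$ for the task of learning the output law. We determine the exact exponent $L-1$, as well as its decrease to zero when copies are withheld. Unlike these works, we make no claim about running time.

Several of our tools have precedents.

- Lemma 11 builds on Gordon and Schulman [10], who enlarge a subspace by entrywise multiplication to show that $L-1$ coordinates witness full rank. We need an approximate version without any rank hypothesis.
- Isolating influential coordinates by a random partition comes from junta testing [11].
- Encoding decision trees as product mixtures appears in [8].
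- The three-view moment identities in Lemma 12 are classical, see [12]. So is moment matching for mixture lower bounds, see [13].

## III. Definitions

### A. Notation

The colour alphabet $\mathcal X$ has size $L\ge2$, and the output alphabet $\mathcal Y$ has size $M\geq2$. We put $\ell=L-1$. The set of distributions on $\mathcal X$ is $\mathcal P(\mathcal X)$, and $\|\cdot\|$ is the $1$-norm. The complement of $A\subseteq[K]$ is $\bar A$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

A *system* $S=(p,\mathbf W)$ consists of $p\in\mathcal P(\mathcal X)$ and $K$ arbitrary channels. It defines a joint law $P_S$ of $X$ and $Y=(Y_1,\dots,Y_K)$, with output marginal $q_S$. For $Q\subseteq[K]$ we write

$$w_Q^x=\bigotimes_{j\in Q}w_j(\cdot|x),\qquad \pi_Q(y)=\mathbb P(X=\cdot\,|\,Y_Q=y_Q),$$

taking the posterior to be uniform where it is undefined.

When an image is given, $S$ consists of its type and the true channels. The observations $y_i=(y_{i1},\dots,y_{iK})$ at different pixels are then independent, and the pairs $(x_i,y_i)$ have average law $P_S$. The empirical distribution of the $y_i$ is $\hat q$.

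A distortion measure $d:\mathcal X\times\mathcal X\to[0,1]$ extends to images by averaging over pixels.

### B. Definition of the advice cost

**Definition 2** (Clairvoyant distortion with $c$ copies withheld).

$$D_c(S):=\max_{|A|\le c}\ \min_f\ \mathbb E\,d\big(X,f(Y_{\bar A})\big).$$

Thus $D_0$ is the benchmark $d_{\rm MCA}$ of [1].

**Definition 3** (Advice cost). A *list algorithm* of size $\Lambda$ maps $\mathbf y$ to images $\hat x^n_1,\dots,\hat x^n_\Lambda$. It is *$(c,\varepsilon)$-universal* if, for all $x^n$ and all $\mathbf W$,

$$\mathbb P\Big(\min_{\lambda}d(x^n,\hat x_\lambda^n)>D_c(S)+\varepsilon\Big)\le\varepsilon .$$

The *advice cost* $\mathcal A_c(K,\varepsilon)$ is the least $\log\Lambda$ for which such algorithms exist for all large $n$.

The advice is the index of the best image in the list. For Hamming distortion, the criterion of [1] corresponds to listing the $L!$ recolourings of one image.

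**Remark 4.** If $M=L$, restricting to invertible channels changes nothing. They are dense, and at fixed $n$ both $D_c$ and the law of $\mathbf y$ are continuous in $\mathbf W$. Our lower bounds therefore apply within the class studied in [1].

## IV. Main results

We first determine the advice cost and describe an algorithm attaining it. Then we restrict the advice to a permutation. Throughout,

$$k:=\max\{L-1-c,\,0\}.$$

### A. The exchange rate between bits and copies

**Theorem 5.** *Let $0<\varepsilon\le1/2$.*

*(a) For every $d$, every $K$ and every $n\ge(L/\varepsilon)^{O(L)}KM\log(KM)$, there is a deterministic $(c,\varepsilon)$-universal algorithm with*

$$\log\Lambda\le k\log K+O\big(L^2(L+M)\log(LM/\varepsilon)\big).$$

*(b) Let $d$ be the Hamming distortion, $\varepsilon\le1/(20L^2)$, $K\ge \ell$, and $n\ge CL^{16}\log(2K)$ for a suitable absolute constant $C$. Every $(c,\varepsilon)$-universal algorithm, even a randomised one, has*

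$$\Lambda\ge\frac12\Big(\frac{K}{2\cdot10^4L^{10}}\Big)^{k}.$$

*Hence, for Hamming distortion and fixed $L$, $M$ and $\varepsilon\le1/(20L^2)$,*

$$\mathcal A_c(K,\varepsilon)=\max\{L-1-c,\,0\}\,\log K+O(1).$$

The reason behind (a) is that an output law has few essentially different explanations.

**Theorem 6.** *For $0<\alpha\le1/2$ there is $\gamma=(\alpha/L)^{O(L)}$ with the following property. Every system $\hat S$ has a family $\mathcal F(\hat S)$ of maps $\mathcal Y^K\to\mathcal P(\mathcal X)$, with*

$$\log|\mathcal F(\hat S)|\le k\log K+O\big(L^2(L+M)\log(LM/\alpha)\big),\tag{1}$$

*such that for every system $S$ with $\|q_S-q_{\hat S}\|\le\gamma$ there are $F\in\mathcal F(\hat S)$ and a set $A$, $|A|\le c$, satisfying*

$$\mathbb E\,\|F(Y)-\pi_{\bar A}(Y)\|\le\alpha .$$

*Here the expectation and the posterior refer to $S$.*

Taking $c=0$, the joint laws sharing a given output law have covering number $O(K^{L-1})$, for fixed alphabets and radius. The systems in the proof of Theorem 5(b) all share one output law, and show that this exponent is optimal.

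The algorithm uses the parameters

$$\eta=\varepsilon/4,\qquad m=\lceil L/\eta\rceil,\qquad \alpha=\eta/m,$$

and the corresponding $\gamma$. Let $\mathcal N$ be the set of systems in which all entries of $p$ and $\mathbf W$ are multiples of $1/\lceil7(L+KM)/\gamma\rceil$. Let $\mathcal E$ consist of the sets $\{y:q_{S'}(y)>q_{S''}(y)\}$ with $S',S''\in\mathcal N$.

For a shift $s\in\{0,\frac1m,\dots,\frac{m-1}m\}$, the map $\Psi_s(u)=(\lfloor mu(x)+s\rfloor)_{x\in\mathcal X}$ cuts $\mathcal P(\mathcal X)$ into convex cells of diameter at most $\eta$. Fix one distribution in each cell, and let $b_s$ assign to the cell a colour of least expected distortion under that distribution.

**Algorithm 1** (List denoising).

1. Compute $\hat q$ from $\mathbf y$.
2. Choose $\hat S\in\mathcal N$ minimising $\max_{E\in\mathcal E}|q_{\hat S}(E)-\hat q(E)|$.
3. For each $F\in\mathcal F(\hat S)$ and each shift $s$, apply $b_s\circ\Psi_s\circ F$ to every $y_i$.
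4. Output the resulting images.

The same amount of advice, up to a constant, suffices against a competitor that uses spatial context, as the DUDE does. Fix distinct offsets $o_1,\dots,o_v$ modulo $n$. A *window rule* has the form $\hat x_i=\phi(y_{i+o_1},\dots,y_{i+o_v})$.

**Corollary 7.** *Replace the inner minimum in Definition 2 by the least expected distortion on $x^n$ of a window rule that sees only the copies in $\bar A$. Then $k\log K+O(1)$ bits still suffice once $n\geq O(K\log 2K)$, with constants depending on $L,M,\varepsilon,v$.*

**Remark 8.** The number of pixels in Theorem 5(a) is optimal in $K$ up to the logarithm. Take Hamming distortion, $\varepsilon\le0.02$, fixed $c$ and large $K$. If $n\le K/5$, every $(c,\varepsilon)$-universal algorithm has $\ln\Lambda\ge0.09\,n$.

Corollary 7 and Remark 8 are proved in the Appendix.

### B. When the advice is a permutation

Let $d$ be the Hamming distortion. Following the criterion of [1], define

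$$\rho_c(n):=\inf\ \sup_{x^n,\mathbf W}\Big(\mathbb E\min_\tau d\big(x^n,\tau(\hat x^n)\big)-D_c(S)\Big).$$

The infimum is over algorithms that output one image, and $\tau$ ranges over permutations of $\mathcal X$.

**Theorem 9.** *Fix the alphabets, $K\ge2$ and $c<K$.*

*(a) If $L=2$ and $c\le1$, then $\liminf_n\rho_c(n)>0$.*

*(b) If $L=2$ and $c\ge2$, then $\rho_c(n)=\Theta(n^{-1/8})$, with constants depending on $K$ and $M$. Moreover, $\rho_c(n)=O\big((KM\log(2n)/n)^{1/8}\big)$ with an absolute constant.*

*(c) If $L,M\ge3$, then $\liminf_n\rho_c(n)\ge\frac1{12}(1-c/K)$.*

For $L=2$, let

$$g(S):=\min_xp(x)-D_2(S)\geq0.$$

This is what the competitor gains over a blank image when two copies are withheld. The rate in (b) is attained as follows.

**Algorithm 2** (Binary denoising with threshold $\delta$).

1. Fit a system $\hat S$ to $\hat q$.
2. If $g(\hat S)\le\delta$, output a constant image.
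3. Otherwise apply the maximum a posteriori rule of $\hat S$ to every $y_i$.

## V. Proofs

**Proof of Theorem 5(a).** Rounding the parameters of $S$ gives a member of $\mathcal N$ whose output law is within $\gamma/7$ of $q_S$. Step 2 is the minimum distance estimate of Yatracos. For any $\hat q$ it satisfies [14, Ch. 6]

$$\|q_{\hat S}-q_S\|\le3\min_{S'\in\mathcal N}\|q_{S'}-q_S\|+4\max_{E\in\mathcal E}|\hat q(E)-q_S(E)|.\tag{2}$$

By Hoeffding's inequality, $\|q_{\hat S}-q_S\|\le\gamma$ except with probability $2|\mathcal N|^2e^{-2n\gamma^2/49}$. Assume this holds, and take $F$ and $A$ from Theorem 6.

For reals $a,a'$, the fraction of shifts with $\lfloor a+s\rfloor\ne\lfloor a'+s\rfloor$ is at most $|a-a'|+1/m$. Averaging over $Y$, we find a shift with

$$\mathbb P\big(\Psi_s(F(Y))\ne\Psi_s(\pi_{\bar A}(Y))\big)\le m\alpha+L/m\le2\eta.\tag{3}$$

The rule $b_s\circ\Psi_s\circ\pi_{\bar A}$ depends only on $Y_{\bar A}$. It responds optimally to a distribution within $\eta$ of the posterior, so its expected distortion is at most $D_c(S)+\eta$. By (3), that of $b_s\circ\Psi_s\circ F$ is at most $D_c(S)+3\eta$.

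The list has size $\Lambda=m\max_{\hat S}|\mathcal F(\hat S)|$, and at most $|\mathcal N|\Lambda$ rules can ever be used. Except with probability $|\mathcal N|\Lambda e^{-2n\eta^2}$, none of them exceeds its expected distortion by more than $\eta$ on the actual image. Since $\log|\mathcal N|=O(KLM\log(KLM/\gamma))$, the two failure probabilities sum to at most $\varepsilon$ for the stated $n$. ∎

**Proof of Theorem 6.** In this proof put $\eta=\alpha/21$. Take $\sigma$ and $N$ from Lemma 10 below, and set

$$\delta=\frac{\eta}{LN},\qquad B=(3/\delta)^\ell,\qquad\gamma=\frac\eta{LB}.$$

Write $\hat S=(r,\mathbf V)$, and call $S$ *compatible* if $\|q_S-q_{\hat S}\|\le\gamma$.

*A family for each partition.* Partition the copies into $N$ blocks, some possibly empty. Consider all choices of

- a union $U$ of at most $\ell$ blocks, with complement $R$;
- a set $J\subseteq U$ of at most $k$ copies;
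- channels $\tilde W_j$, $j\in J$, whose entries are multiples of $1/\lceil LM/\eta\rceil$;
- numbers $a(x,z)\in[-B,B]$, for $x,z\in\mathcal X$, that are multiples of $\eta/L^2$.

For each choice put

$$\tilde P(x,y_R,y_J)=\tilde w^x_J(y_J)\sum_za(x,z)\,v_R^z(y_R).$$

Let $F(y)$ be the normalised positive part of $\tilde P(\cdot,y_R,y_J)$, or the uniform distribution if that part vanishes.

Only the choice of $J$ contributes a factor depending on $K$, and this factor is at most $(K+1)^k$. So the number of maps is at most some $\Lambda_0$, independent of the partition, whose logarithm obeys (1).

*A random partition serves a given system.* Fix a compatible $S$, with heavy set $H$ as in Lemma 10. Suppose the partition satisfies the conclusions of that lemma.

Apply Lemma 11 with each block regarded as one channel. We obtain a union $U$ of at most $\ell$ blocks and functions $g_x$ bounded by $B$. Replacing $q_S$ by $q_{\hat S}$ changes each measure $\nu_x$ of that lemma by at most $B\gamma$. It turns $\nu_x$ into $\sum_za(x,z)v_R^z$, where

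$$a(x,z)=r(z)\sum_{y_U}g_x(y_U)v_U^z(y_U)\in[-B,B].$$

After rounding these coefficients towards zero,

$$\sum_x\Big\|p(x)w_R^x-\sum_za(x,z)v_R^z\Big\|\le LN\delta+LB\gamma+\eta=3\eta.$$

The set $U\cap H$ has at most $\ell$ elements. Split it into $A$ and $J$ with $|A|\le c$ and $|J|\le k$. Round the true channels in $J$, so that $\|\tilde w_J^x-w_J^x\|\le\eta$ for all $x$. Then $\tilde P$, and hence its positive part, is within $4\eta$ of the law of $(X,Y_R,Y_J)$.

Nonnegative vectors satisfy $\|b\|\cdot\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le2\|a-b\|$, including under our convention for $a=0$. Therefore $\mathbb E\|F-\pi_{R\cup J}\|\le8\eta$. Since $\bar A=R\cup J\cup(U\setminus H)$, Lemma 10 gives

$$\mathbb E\|F-\pi_{\bar A}\|\le9\eta.$$

*Removing the randomness.* Use the pseudometric

$$\Delta(F,F')=\sum_yq_{\hat S}(y)\|F(y)-F'(y)\|.$$

For compatible $S$, it differs from the corresponding average under $q_S$ by at most $\gamma\leq\eta$.

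The set $A$ above is a subset of $H$ of size at most $\ell$, so it takes at most $\Gamma=(1+L^2/\sigma)^\ell$ values. Hence we can fix one set $A(S)$, of size at most $c$, with the following property. With probability at least $1/(2\Gamma)$, the random family has a member within $\Delta$-distance $10\eta$ of $F_S:=\pi_{\overline{A(S)}}$.

Suppose $t$ of the maps $F_S$ are pairwise more than $20\eta$ apart. The expected number of them approximated in this way is at least $t/(2\Gamma)$. It is at most $\Lambda_0$, because one map cannot approximate two of them. Thus $t\le2\Gamma\Lambda_0$.

Let $\mathcal F(\hat S)$ be a maximal such separated set. It obeys (1). Every $F_S$ is within $20\eta$ of one of its members under $\Delta$, and thus within $21\eta=\alpha$ under $q_S$. ∎

Two lemmas remain to be supplied. The first says that losing a random block costs little more than losing one of its copies.

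**Lemma 10.** *Let $0<\eta\le1$, $\sigma=(\eta/(3L^2))^2$ and $N=\lceil L^4/\sigma^2\rceil$. Every system has a set $H$ of at most $L^2/\sigma$ "heavy" copies with the following property. If the copies are placed independently and uniformly in $N$ blocks, then with probability at least $3/4$:*

*(i) no block contains two heavy copies;*

*(ii) for every union $U$ of at most $\ell$ blocks, with $T=U\setminus H$, and every $Q\supseteq\bar U$ disjoint from $T$, we have $\mathbb E\|\pi_{Q\cup T}-\pi_Q\|\le\eta$.*

*Proof.* For each pair of distinct colours let

$$h_j=1-\sum_y\sqrt{w_j(y|x)w_j(y|x')}\in[0,1],\qquad h(Q)=\sum_{j\in Q}h_j .$$

Let $u_j$ be the sum of $h_j/h([K])$ over all unordered pairs with $h([K])>0$. Then $\sum_ju_j\le L^2/2$. Put $H=\{j:u_j>\sigma\}$.

Let $\Xi$ be the sum of $u_ju_{j'}$ over ordered pairs $j\ne j'$ that share a block. Then $\mathbb E\,\Xi\le L^4/(4N)$, so $\Xi\le\sigma^2$ with probability at least $3/4$. Assume this event.

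A block with total weight $t$ and largest weight $u^*$ contributes $\sum_ju_j(t-u_j)\ge(t-u^*)^2$ to $\Xi$. Hence $t-u^*\le\sigma$. This proves (i). It also shows that the copies outside $H$ weigh at most $2\sigma$ in each block.

For (ii), draw $X'$ from $\pi_Q(Y)$, independently of $X$ given $Y_Q$. Conditional independence and convexity give

$$\mathbb E\|\pi_{Q\cup T}-\pi_Q\|=\mathbb E\big\|w_T^X-\mathbb P(Y_T=\cdot\,|Y_Q)\big\|\le\mathbb E\|w_T^X-w_T^{X'}\|.\tag{4}$$

Fix $x\ne x'$ and put $\lambda=h([K])$. Then $h(T)\le2\ell\sigma\lambda\le\lambda/2$, and $h(Q)\ge\lambda/2-\ell$. The usual Hellinger bound gives

$$\|w_T^x-w_T^{x'}\|\le2\sqrt{2h(T)}\le4\sqrt{\ell\sigma\lambda}.$$

Next, $\mathbb P(Y_Q=y_Q)\ge2\sqrt{p(x)w_Q^x(y_Q)\,p(x')w_Q^{x'}(y_Q)}$. It follows that

$$\mathbb P(X=x,X'=x')\le\tfrac12\sqrt{p(x)p(x')}\prod_{j\in Q}(1-h_j)\le\tfrac12\sqrt{p(x)p(x')}\,\min\{1,e^{\ell-\lambda/2}\}.$$

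Finally, $\sqrt\lambda\min\{1,e^{\ell-\lambda/2}\}\le\sqrt{2\ell}$ and $\sum_{x,x'}\sqrt{p(x)p(x')}\le L$. So (4) is at most $2\sqrt2\,L\ell\sqrt\sigma\le\eta$. ∎

The second lemma is the source of the number $L-1$. It says that some $L-1$ channels can stand in for the hidden colour when one measures the remaining channels.

**Lemma 11.** *Let $S$ be a system with $N$ channels, and let $0<\delta\le1$. There are $U\subseteq[N]$ with $|U|\le\ell$, and functions $g_x(y_U)$ bounded in modulus by $(3/\delta)^\ell$, such that*

$$\sum_x\|p(x)w_R^x-\nu_x\|\le LN\delta,$$

*where $R=[N]\setminus U$ and $\nu_x(y_R)=\sum_{y_U}g_x(y_U)\,q_S(y_U,y_R)$.*

*Proof.* Discard colours with $p(x)=0$, setting $g_x=0$ for them. Give the functions on the remaining colours the inner product $\langle u,v\rangle=\sum_xp(x)u(x)v(x)$, with norm $|\cdot|_p$. Say that $g(Y_U)$ *estimates* $v$ if $\mathbb E[g(Y_U)|X]=v(X)$.

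We maintain a set $U$ and a subspace $V$ of dimension $|U|+1$ that contains the constants. The invariant is that each $v\in V$ has an estimator bounded by $B_U|v|_p$, where $B_U=(3/\delta)^{|U|}$. Initially $U=\emptyset$. Let $\Pi$ be the orthogonal projection onto $V$.

For $j\notin U$ and $|\phi|\le1$, put $t(x)=\mathbb E[\phi(Y_j)|X=x]$. Suppose that, for some such $t$ and some unit vector $v\in V$, the vector $tv-\Pi(tv)$ has norm greater than $\delta$. Let $e$ be its normalisation.

If $g$ estimates $v$, then $\phi(Y_j)g(Y_U)$ estimates $tv$, by conditional independence. Also $|\Pi(tv)|_p\le1$. So $e$ has an estimator bounded by $2B_U/\delta$. Add $j$ to $U$ and $e$ to $V$. The invariant persists by Cauchy–Schwarz, since $\sqrt{1+4/\delta^2}\le3/\delta$.

This can happen at most $\ell$ times. When the process stops, the operator $\Theta$ of multiplication by any such $t$ satisfies $\|(1-\Pi)\Theta\Pi\|_{\rm op}\le\delta$. Since $\Theta$ is self-adjoint, the block off-diagonal operator

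$$\Pi\Theta-\Theta\Pi=\Pi\Theta(1-\Pi)-(1-\Pi)\Theta\Pi$$

also has norm at most $\delta$. In the orthonormal basis $\mathbf 1_x/\sqrt{p(x)}$, its entries are $\Pi_{xx'}(t(x')-t(x))$. Optimise over $\phi$ and sum over $j\in R$ to get

$$|\Pi_{xx'}|\,\|w_R^x-w_R^{x'}\|\le N\delta.\tag{5}$$

Let $g_x$ estimate $\Pi\mathbf 1_x$, which has norm at most one. Then

$$\nu_x=\sum_{x'}\sqrt{p(x)p(x')}\,\Pi_{xx'}\,w_R^{x'}.$$

The coefficients sum to $\langle1,\Pi\mathbf 1_x\rangle=p(x)$, because $V$ contains the constants. By (5),

$$\sum_x\|p(x)w_R^x-\nu_x\|\le N\delta\sum_{x,x'}\sqrt{p(x)p(x')}\le LN\delta.\qquad∎$$

**Proof of Theorem 5(b).** We may assume $c<\ell$. The image will consist of rare specks on a background. Each speck colour is marked in one secret copy, and all other copies show false specks at the same rate.

Let $\mathcal X=\{0,\dots,\ell\}$ and $\beta=1/(10L^2)$. Let all $y_{ij}$ be independent Bernoulli($\beta$) variables. Independently, choose a uniformly random tuple $(j_1,\dots,j_\ell)$ of distinct copies. Define $x_i$ as the least $a$ with $y_{ij_a}=1$, and as $0$ if there is none.

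Given the tuple, conditioning on $x_i$ fixes some coordinates of $y_i$ and leaves the others independent. So this is an instance of our model, with a random image and random channels.

Let $\mu$ be the uniform measure on pixels. Put $I_j=\{i:y_{ij}=1\}$ and $\chi_j=\mathbf 1_{I_j}-\beta\in L^2(\mu)$. By Hoeffding's inequality, with probability at least $3/4$,

$$|\mu(I_j)-\beta|\le\beta^2\ \text{ for all }j,\qquad|\langle\chi_j,\chi_{j'}\rangle|\le\beta^4/2\ \text{ for all }j\ne j'.\tag{6}$$

Assume (6). Then $\mu(I_j\cap I_{j'})\le2\beta^2$. So each colour $a\ge1$ occupies a subset of $I_{j_a}$ of measure at least $\beta-(2L-3)\beta^2$.

If the copies in $A$ are withheld, the competitor can apply the definition of $x_i$ to the remaining secret copies. This errs only on colours $a$ with $j_a\in A$. Hence

$$D_c(S)+\varepsilon\le c(\beta+\beta^2)+\beta/2.\tag{7}$$

Now take one image from the list. Let $E_a$ be its set of pixels of colour $a$, and put

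$$B_a=\{j:\langle\mathbf 1_{E_a},\chi_j\rangle>\beta^2\}.$$

With $t=|B_a|$, Cauchy–Schwarz and (6) give $t\beta^2\le(t+t^2\beta^4/2)^{1/2}$. Thus $|B_a|\le2\beta^{-4}$.

Suppose this image has distortion at most the right side of (7). Then $\mu(E_a)\le2L\beta$ for all $a\ge1$, since otherwise $E_a$ alone would contain errors of measure at least $2\ell\beta$.

If $j_a\notin B_a$, it follows that $\mu(E_a\cap I_{j_a})\le(2L+1)\beta^2$. So the missed pixels of colour $a$ have measure at least $\beta-4L\beta^2$. If this happened for $c+1$ colours, the distortion would be at least $(c+1)\beta-4L^2\beta^2$, which exceeds the right side of (7). Therefore $j_a\in B_a$ for at least $k$ values of $a$.

The tuple is independent of $\mathbf y$ and of the list. So this last event has conditional probability at most

$$\binom\ell k\Big(\frac{2\beta^{-4}}{K-\ell+1}\Big)^k\le\Big(\frac{2\cdot10^4L^{10}}K\Big)^k.$$

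A universal algorithm succeeds while (6) holds with probability at least $1/2$. A union bound over the list finishes the proof. ∎

**Proof of Theorem 9.** *Upper bound in (b).* Put $e=\|q_S-q_{\hat S}\|$. The function $g$ is invariant under exchanging the colours, and $|g(S)-g(\hat S)|\le\|P_S-P_{\hat S}\|$.

If $g(\hat S)>\delta$, apply Lemma 12 below with $\hat S$ as the first system. Up to exchanging colours, the rule in step 3 has error at most $D_0(S)+O(e/\delta^3)$.

If $g(\hat S)\le\delta$, then either $g(S)\le\delta$, or Lemma 12 gives $g(S)\le\delta+O(e/\delta^3)$. The constant image has error $D_2(S)+g(S)$ after the better relabelling.

In both cases the chosen rule, suitably relabelled, has error probability under $S$ at most

$$D_2(S)+\delta+O(e/\delta^3).\tag{8}$$

As in [1], let $\hat S$ minimise $\|q_{\hat S}-\hat q\|$. The joint type of $(x^n,\mathbf y)$ has mean distance at most $\sqrt{2M^K/n}$ from $P_S$. This distance bounds both $e/2$ and the gap between the realised and expected error of every rule. Choosing $\delta=(M^K/n)^{1/8}$ in (8) gives the first upper bound.

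For the second we may assume $n\ge KM$. Fit as in Algorithm 1, with $\gamma=n^{-1/2}$. By (2) and Hoeffding's inequality, both $e$ and the largest gap among the $O(|\mathcal N|)$ possible rules have mean $O(\sqrt{KM\log(2n)/n})$. Take $\delta=(KM\log(2n)/n)^{1/8}$.

*Lower bounds in (a) and (b).* Let $m=\max\{c,1\}+1$ copies be informative and the others constant. Constants in this part may depend on $m$. Write colours and outputs as $\pm1$. For small $\theta>0$ and $t\in\{0,m\theta\}$, define a system by

$$\mathbb EX=2t,\qquad\tilde X=\frac{X-2t}{\sqrt{1-4t^2}},\qquad\mathbb E[Y_j|X]=\theta\tilde X .$$

Its output law and posterior mean are

$$q_t(y)=2^{-m}\sum_{I\subseteq[m]}\theta^{|I|}\,\mathbb E\tilde X^{|I|}\prod_{j\in I}y_j,\qquad \mu_t(y)=2t+\theta\sum_{j\le m}y_j+O(\theta^2).$$

Draw the image i.i.d. Replacing its type by the source law changes $D_c$ by $O(n^{-1/2})$ in mean. Using one surviving informative copy shows that $1-2D_c\ge\theta$ for $t=0$. Using a constant shows that $1-2D_c\ge2m\theta$ for $t=m\theta$.

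The distortion of an output after the better relabelling is $\frac12(1-|\frac1n\sum_i\hat x_ix_i|)$. Given $\mathbf y$, the $x_i$ are independent. So we may replace $x_i$ by $\mu_t(y_i)$, at mean cost $O(n^{-1/2})$.

Let $\omega\le1/2$ be the fraction of pixels that receive the rarer output colour. Then

$$\Big|\frac1n\sum_i\hat x_i\mu_t(y_i)\Big|=\Big|\frac1n\sum_i\mu_t(y_i)-\frac2n\sum_{i\text{ rarer}}\mu_t(y_i)\Big|,$$

and the first average is $2t$ up to mean error $O(n^{-1/2})$. Up to mean error $O(\theta^2+n^{-1/2})$, the right side is therefore at most $2m\theta\omega$ for $t=0$. For $t=m\theta$ it is at most $2m\theta(1-\omega)$, because $\mu_t$ then lies in $[m\theta,3m\theta]$ up to $O(\theta^2)$.

Adding the two excess distortions gives

$$4\rho_c(n)\ge\theta\Big(1-\frac m2\,\|q_0^{\otimes n}-q_{m\theta}^{\otimes n}\|\Big)-O(\theta^2+n^{-1/2}).\tag{9}$$

The first two moments of $\tilde X$ do not depend on $t$. For $m=2$ the two output laws are thus equal, and a small constant $\theta$ proves (a).

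For $m\ge3$, the higher moments differ by $O(\theta)$, so $q_0-q_{m\theta}=O(\theta^4)$. Both laws are bounded away from zero, so their relative entropy is $O(\theta^8)$. By Pinsker's inequality, the norm in (9) is $O(\sqrt n\,\theta^4)$. Taking $\theta$ to be a small multiple of $n^{-1/8}$ completes (b).

*Part (c).* Let $Z$ be a fair sign. Each copy independently shows $Z$ or an erasure, with erasure probability $(2/3)^{1/K}$. In system $S_+$, the value $Z=+$ is split evenly into two colours, and $Z=-$ is a third colour, which we call dominant. In $S_-$ the signs are exchanged.

The two systems have the same output law. A pixel is erased in all copies with probability $2/3$. If that probability is $s$, the least error probability is $(1+s)/4$. Hence

$$D_c-D_0=\tfrac14\big((2/3)^{1-c/K}-2/3\big)\le\frac c{12K}.$$

Draw the image i.i.d. As before, we may replace the distortion under each permutation by its conditional mean given $\mathbf y$. Fix an output image and one permutation for each system. Let $G_\pm$ be the set of pixels that receive the dominant colour under $S_\pm$. Compared with the optimal rule, the output loses under $S_+$ at least

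- $1/2$ on each pixel in $G_+$ that shows $+$;
- $1$ on each pixel outside $G_+$ that shows $-$;
- $1/4$ on each fully erased pixel outside $G_+$.

The symmetric statement holds for $S_-$.

The sets $G_+$ and $G_-$ are colour classes of the same image, so they are equal or disjoint. If they are equal, the two losses sum to at least $1/2$ on each pixel that shows a sign. If they are disjoint, the losses sum to at least $1/4$ on each fully erased pixel. In either case the average of the sum is at least $1/6-o(1)$. So one of the two systems has excess at least $1/12-o(1)$ over $D_0$. ∎

**Lemma 12.** *Let $S,S'$ be systems with two colours, and let $g(S)>0$. After possibly exchanging the colours of $S'$,*

$$\|P_S-P_{S'}\|=O\big(\|q_S-q_{S'}\|/g(S)^3\big).$$

*Proof.* The set function $t(Q)=\frac12\|w_Q^1-w_Q^0\|$ is monotone and subadditive. Put $\kappa=\frac15\min_{|A|\le2}t(\bar A)$. Any rule based on $Y_Q$ has error at least $(1-t(Q))\min_xp(x)$. Hence $g(S)\le5\kappa\min_xp(x)$, and in particular $\kappa>0$.

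Twice in succession, remove from $[K]$ an inclusion-minimal set with $t\ge\kappa$. Each removed set is a singleton or has $t<2\kappa$. So after each removal the remainder has $t\ge5\kappa-4\kappa=\kappa$. This yields a partition $G_1,G_2,G_3$ of $[K]$ with all $t(G_a)\ge\kappa$.

Shifting and rescaling indicators of optimal tests, we get functions $f_a(Y_{G_a})$ with $|f_a|\le1/\kappa$ and $\mathbb E_S[f_a|X]=X$.

Let $p$ and $r$ now denote the probabilities of colour $1$ under $S$ and $S'$. Put

$$v=p(1-p),\qquad u=r(1-r),\qquad\xi=\frac{\|q_S-q_{S'}\|}{v\kappa^3}.$$

Since $v\kappa^3\ge g(S)^3/250$, it suffices to prove a bound of $O(\xi)$. We may assume that $\xi$ is below a small absolute constant.

Let $\alpha_a=\mathbb E_{S'}[f_a|X=1]-\mathbb E_{S'}[f_a|X=0]$. Comparing the mixed central moments of the $f_a$ under the two output laws gives

$$u\alpha_a\alpha_b=v(1+O(\xi))\quad(a\ne b),\qquad u(1-2r)\alpha_1\alpha_2\alpha_3=v(1-2p+O(\xi)).$$

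So the $\alpha_a$ share a sign, which we make positive by exchanging colours. Taking quotients,

$$u\alpha_a^2=v(1+O(\xi)),\qquad(1-2r)\alpha_a=1-2p+O(\xi).$$

Because $(1-2r)^2+4u=(1-2p)^2+4v=1$, this forces $\alpha_a=1+O(\xi)$. Then $r=p+O(\xi)$ and $u=v(1+O(\xi))$.

Let $\Delta_b=w^1_{G_b}-w^0_{G_b}$, and define $\Delta_b'$ likewise for $S'$. For $a\ne b$ and $|\phi|\le1$, the covariance of $f_a$ and $\phi(Y_{G_b})$ is $v\Delta_b(\phi)$ under $S$ and $u\alpha_a\Delta_b'(\phi)$ under $S'$. These differ by $O(v\xi)$, so $\|\Delta_b-\Delta_b'\|=O(\xi)$.

Finally, $w_{G_b}^x$ is the marginal of $q_S$ on $G_b$ plus $(x-p)\Delta_b$, and likewise for $S'$. So the colour probabilities and all conditional laws of the three groups agree to within $O(\xi)$. Hence so do the joint laws. ∎

## VI. Conclusions

For arbitrary memoryless channels, channel knowledge is worth $L-1$ copies, up to advice of length independent of $K$. Each of these copies can be exchanged for $\log K$ bits. If only a permutation may be revealed, the price is two copies for binary images and is unbounded for three or more colours.

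We have not determined the optimal dependence of the advice on $\varepsilon$. It also remains open whether the factor $\log K$ in the number of pixels can be removed.

## Appendix A: Additional proofs

**Proof of Corollary 7.** Run Algorithm 1 with $\eta=\varepsilon/(4v)$. In step 3, list instead all window rules applied to the cells $\Psi_s(F(y_i))$. For each $F$ and $s$, their number is independent of $K$.

Take $F,A,s$ as in (3). Put $Z=\Psi_s(\pi_{\bar A}(Y))$ and $Z'=\Psi_s(F(Y))$. Resample the copies in $\bar A$ from their conditional law given $Z$. This changes their joint law with $X$ by

$$\mathbb E\big\|\pi_{\bar A}-\mathbb E[\pi_{\bar A}|Z]\big\|\le\eta.$$

Feeding the same kernel with $Z'$ instead of $Z$ adds at most $4\eta$, by (3).

Do this independently at each pixel. The simulated and true copies can then be coupled so as to differ on an expected fraction at most $5\eta/2$ of the pixels. The competitor's window rule, applied to the simulated copies, loses at most $5v\eta/2$.

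The result is a randomised window rule on the cells $Z'$. Expected distortion is linear in such a rule, so some deterministic rule in our list does at least as well.

Changing one $y_i$ changes the distortion of a listed rule by at most $v/n$. McDiarmid's inequality and the union bound from the proof of Theorem 5(a) therefore bound all deviations by $\eta$, with the required probability. ∎

**Proof of Remark 8.** Let the image consist of fair signs. Use binary symmetric channels with $\mathbb E[Y_j|X]=s_jX/\sqrt K$, where the $s_j$ are independent fair signs. By the central limit theorem, the majority of the $s_jY_j$ over any $K-c$ copies errs with probability below $0.16$ for large $K$. So the best image in the list has expected distortion at most $0.2$.

Given the image, the $K$ copies are independent. The density of each with respect to the uniform law has second moment

$$\tfrac12\big((1+1/K)^n+(1-1/K)^n\big)\le\cosh(n/K).$$

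Hence $I(X^n;\mathbf Y)\le K\ln\cosh(n/K)\le n^2/(2K)$ nats. The rate-distortion function of a fair bit at distortion $0.2$ exceeds $0.19$ nats. Therefore $0.19\,n\le n^2/(2K)+\ln\Lambda$, which gives the claim for $n\le K/5$. ∎
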